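# Analytic nonexpansive recurrent networks can be trained in parallel without a burn-in phase

Claude

*Autonomous unpublished manuscript*

## Abstract

Truncated backpropagation through time parallelizes the training of a recurrent neural network (RNN) by cutting the data into independent windows. It is accurate only if the network forgets the wrong initial state of each window, so the number of sequential steps grows with the memory length of the network. We prove that forgetting is not needed for parallel training. For every RNN whose cell is analytic and nonexpansive in a quadratic metric, a deterministic algorithm computes all $T$ hidden states and the untruncated gradient to accuracy $\epsilon$. Its parallel time is polynomial in the state dimension, an analyticity parameter and $\log(T/\epsilon)$, and its total work is linear in $T$ up to the same factor. The forgetting rate does not enter the bound, and the condition number of the metric enters only through its logarithm. This improves the known dependence on the memory length exponentially. The result covers tanh networks with orthogonal recurrent weights and leaky networks with widely different time constants.

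## 1 Introduction

Recurrent neural networks are trained by backpropagation through time (BPTT) (Werbos, 1990). On a sequence of length $T$, one gradient takes $T$ consecutive steps forward and $T$ steps backward. Truncated BPTT (TBPTT) (Williams & Peng, 1990) replaces the sequence by short windows. If every window starts from the zero state, the windows can be processed simultaneously.

The price of this initialization is governed by the forgetting rate $\lambda<1$ of the network. Miller & Hardt (2019) showed that contractive networks are well approximated by their truncations. Schiller et al. (2026) analyzed a burn-in phase, in which the first $m$ outputs of each window are ignored. They bounded the regret relative to an untruncated benchmark by a quantity that decays geometrically in $m$. Schiller & Müller (2026) obtained corresponding bounds for the gradient. All these guarantees become effective only when the window exceeds the memory length $1/(1-\lambda)$. In the experiments of Schiller et al. (2026), $\lambda$ lies between $0.99$ and $0.9999$.

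Linear recurrences do not have this problem. A parallel prefix computation evaluates them in $O(\log T)$ stages, however long their memory is (Blelloch, 1990; Orvieto et al., 2023). For nonlinear recurrences, exact evaluation generally admits no comparable speedup (Kung, 1976), and tabulating the maps (Nievergelt, 1964) takes work exponential in the state dimension.

The leading alternative applies Newton's method to the whole trajectory (Danieli et al., 2023; Lim et al., 2024; Hess et al., 2026). It terminates within $T$ iterations (Gonzalez et al., 2024). The closest result to ours is that of Gonzalez et al. (2025), who obtain parallel time $O(\log^2T)$ for predictable systems. Their constants depend on the forgetting rate: the prefactor of their global rate can be exponential in $T$, and their basin of quadratic convergence shrinks like $(1-\lambda)^2$. Higher-order methods for monotone equations (Chen et al., 2026; Jiang & Yoon, 2026) reduce the number of oracle calls, but leave a nonlinear subproblem in all unknowns after each call. To our knowledge, all previous guarantees for the networks considered here have depth polynomial in $\min\{T,1/(1-\lambda)\}$ or work exponential in the dimension.

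This leaves two questions.

1. *Must a nonlinear RNN forget quickly in order to be trained in parallel?*
2. *Can the loss caused by truncation be removed at a sequential cost that is only polylogarithmic in the memory length?*

We answer both for analytic nonexpansive networks. Our findings are as follows.

- *Evaluation:* the hidden states can be computed in depth polylogarithmic in $T$ and with nearly linear work, even if the network never forgets (Theorem 1).
- *Training:* the same holds for the full BPTT loss and gradient. Reducing the regret to $\epsilon$ therefore costs only a polylogarithmic factor (Theorem 2).

The proof borrows several ideas. Its outer loop follows the pattern of iterative refinement for $\ell_p$ regression (Adil et al., 2019). Its inner solver improves a crude hierarchical approximation by a first-order method, as Sherman (2013) did for network flows. It builds the hierarchy from the bottom up, as Li et al. (2025) did, using the barycentric spanners of Awerbuch & Kleinberg (2008). Treating a network as a monotone equation is familiar from Winston & Kolter (2020). The new ingredients are a symmetry theorem for analytic monotone maps (Lemma 3) and a parallel solver for symmetric linear programs on a chain (Proposition 1).

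## 2 Recurrent neural networks

For inputs $x_1,\dots,x_T$ and a parameter $\theta$, write $f_t=f(\cdot,x_t;\theta)$. The hidden states $h^*_t\in\mathbb R^d$ satisfy

$$h^*_t=f_t(h^*_{t-1}),\qquad t=1,\dots,T,\qquad h^*_0=h_0. \tag{1}$$

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|v\|_Q^2=v^\top Qv$. The constants $C\ge1$ and $0<\varrho\le R$ below are given to the algorithm.

**Assumption 1 (nonexpansiveness).** There are known symmetric matrices $I\preceq Q_t\preceq CI$ such that

$$\|f_t(a)-f_t(b)\|_{Q_t}\le\|a-b\|_{Q_{t-1}}\qquad\text{for all }a,b\in\mathbb R^d .$$

**Assumption 2 (regularity).** All states satisfy $\|h_t^*\|\le R$. Each $f_t$ extends holomorphically to $\{a+ib: a,b\in\mathbb R^d,\ \|b\|<\varrho\}$, and its Jacobian has norm at most $C$ there.

Assumption 1 is the usual quadratic certificate of incremental stability (compare Revay et al., 2024), with the decay requirement removed. Differences between trajectories may persist forever, and they may grow by a factor $\sqrt C$. Section 5 verifies both assumptions for standard architectures.

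**Remark 1.** Assumption 1 and the output stability condition of Schiller et al. (2026) are incomparable. Theirs needs no quadratic certificate, and ours needs no forgetting.

## 3 Training RNNs in parallel

### 3.1 Training performance and the burn-in phase

We measure performance on the full sequence by

$$P(\theta)=\frac1T\sum_{t=1}^T l_t(h_t^*;\theta). \tag{2}$$

The function $l_t$ contains the output layer, the target and any time-dependent weight. A trainable initial state can be included in $\theta$ and absorbed into $f_1$. The regret of a parameter $\hat\theta$ in a set $\Theta$ is $P(\hat\theta)-\inf_\Theta P$.

Tuning the burn-in phase cannot remove the dependence on the memory length. Take $h_t=\lambda h_{t-1}+1-\lambda$ with $h_0=1$, output $h_t+\theta$, target $1$ and squared loss. Then $P(\theta)=\theta^2$. On a zero-initialized window of length $N\le1/(2(1-\lambda))$, every state is at most $1/2$. For every burn-in length, TBPTT therefore selects $\theta\ge1/2$ and has regret at least $1/4$.

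### 3.2 Depth and work

We use a parallel machine with exact real arithmetic, comparisons, square roots and exponentials. Evaluating a cell or a loss, or its first derivatives, at one real point counts as one operation. The *work* of an algorithm is its total number of operations, and its *depth* is its parallel running time. Every computation is counted, including the solution of all subproblems.

## 4 Guarantees for untruncated learning

### 4.1 A monotone operator perspective

Under Assumption 1, the equations $Q_t(h_t-f_t(h_{t-1}))=0$ form a monotone system. It is a sum of $T$ monotone terms, each involving two consecutive states. The error of a candidate trajectory can be measured by a sum of nonnegative local quantities, which we call *dissipations*.

For a general monotone map, the displacements of small dissipation can form a one-sided and nonconvex set. For an analytic map, we show that this set agrees with a centrally symmetric parallelepiped up to a polynomial factor. A correction of the whole trajectory can then be found from a symmetric linear program whose variables are coupled only between neighboring times. A constant-factor solution of that program suffices.

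**Algorithm 1** (states scaled so that $R=1$; $\eta$ and $\nu$ are fixed in Appendix A.4).

1. Set $h_1=\dots=h_T=0$ and $\Phi=3CT$.
2. While $\Phi>\epsilon^2/(8T)$:
   - For all times and $O(\log T)$ dissipation levels in parallel, compute the parallelepipeds of Lemma 4.
   - Use Proposition 1 to find an approximate solution $(u,\sigma)$ of program (12).
   - Set $h\leftarrow h+\eta u$ and $\Phi\leftarrow(1-\eta\nu^2/2)\Phi$.
3. Return $h$.

### 4.2 Main results

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $0<\epsilon\le R$, and put*

$$\Lambda=d+\frac R\varrho+\log\frac{2CTR}{\epsilon}.$$

*Algorithm 1 returns states with $\max_t\|h_t-h_t^*\|\le\epsilon$. It is deterministic and has depth $\Lambda^{O(1)}$ and work $T\Lambda^{O(1)}$. The exponents are absolute constants.*

The proof occupies Appendices A.1–A.4. The second result transfers the bound to training.

**Theorem 2.** *Let Assumptions 1 and 2 hold with the same constants for all $\theta\in\Theta$, and let $f_t$ and $l_t$ be continuously differentiable in $(h,\theta)$. Suppose that, on $\|h\|\le2R$, the derivatives $\nabla_hl_t$ and $D_\theta f_t$ are bounded by $M\ge1$, and $\nabla_hl_t,\nabla_\theta l_t,D_hf_t,D_\theta f_t$ are $M$-Lipschitz in $h$. Then for each $\theta\in\Theta$ one can compute a number $\hat P(\theta)$ and a vector $\hat g(\theta)$ in depth $(\Lambda+\log M)^{O(1)}$ and work $T\dim(\theta)(\Lambda+\log M)^{O(1)}$ such that:*

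1. *Accuracy:* $\ |\hat P(\theta)-P(\theta)|\le\epsilon$ *and* $\|\hat g(\theta)-\nabla P(\theta)\|\le\epsilon$.
2. *Performance regret: if $\hat P(\hat\theta)\le\inf_\Theta\hat P+\epsilon_0$, then* $P(\hat\theta)-\inf_\Theta P\le2\epsilon+\epsilon_0$.

The proof is in Appendix A.5. A burn-in phase needs on the order of $\log(1/\epsilon)/(1-\lambda)$ sequential steps to guarantee such accuracy. Theorem 2 holds uniformly as $\lambda\to1$ and at $\lambda=1$. As in Schiller et al. (2026), the regret statement concerns the objective that is optimized. It does not assert that a nonconvex objective can be minimized efficiently.

**Remark 2.** Theorem 1 can also be applied to a single zero-initialized window whose states are bounded by $R$. It then executes a burn-in phase of length $m$ in depth polylogarithmic in $m$. Mild expansion is covered as well. For $\lambda$-Lipschitz cells with $\lambda>1$, take $Q_t=\lambda^{2(T-t)}I$. This adds at most $2T\log\lambda$ to $\Lambda$.

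## 5 Examples

### 5.1 Elman and leaky networks

Consider

$$f_t(h)=(I-D)h+D\tanh(Wh+Ux_t+b),\qquad\|W\|\le1,\qquad h_0\in[-1,1]^d,$$

where $D$ is diagonal with entries in $[1/\tau,1]$. The case $D=I$ is the Elman network, and $W$ may be orthogonal.

Let $e$ be the difference of two states and $v$ the difference of their activations, so that $\|v\|\le\|e\|$. Convexity of the square gives

$$\|(I-D)e+Dv\|_{D^{-1}}^2\le\|e\|_{D^{-1}}^2-\|e\|^2+\|v\|^2\le\|e\|^2_{D^{-1}} .$$

The states remain in $[-1,1]^d$, and $|\tanh'(z)|\le2$ for $|\operatorname{Im}z|\le\pi/4$. Both assumptions thus hold with $Q_t=D^{-1}$, $C=\max\{\tau,3\}$, $R=\sqrt d$ and $\varrho=\pi/4$. For every input sequence, the depth is

$$\big(d+\log(2T\tau/\epsilon)\big)^{O(1)}\qquad(\epsilon\le1/2).$$

### 5.2 Cells that take gradient steps

Let $f_t(h)=h+\gamma x_t/(1+e^{x_t^\top h})$ with $\|x_t\|\le1$ and $0<\gamma\le8$. This is online gradient descent for logistic regression, with the labels absorbed into the inputs. The Jacobian is symmetric with eigenvalues in $[-1,1]$. The assumptions hold with $Q_t=I$, $\varrho=1$, $C=5$ and any bound $R\ge1$ on the iterates. All $T$ iterates can therefore be computed in depth polynomial in $d$, $R$ and $\log(T/\epsilon)$, without strong convexity.

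## 6 Conclusions

Analytic nonexpansive RNNs share a central computational property of linear recurrences. Their full trajectories and gradients can be computed in depth polylogarithmic in the sequence length, whether or not they forget. For this class, long memory does not force a choice between truncation error and a long sequential computation.

The result is a complexity bound in exact arithmetic. Its exponent is large, we have not implemented the algorithm, and it does not reduce the storage required by BPTT. We leave open whether a similar bound holds for ReLU cells, or for stable networks without a quadratic certificate.

## References

- Adil, Kyng, Peng, Sachdeva (2019). Iterative refinement for $\ell_p$-norm regression. *SODA*.
- Awerbuch, Kleinberg (2008). Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*
- Blelloch (1990). Prefix sums and their applications. Technical report, CMU.
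- Chen, Zhang, Wang, Liu, Chen, Zhang (2026). Halpern iteration accelerates solving high-order monotone variational inequalities. arXiv:2608.08463.
- Danieli et al. (2023). DeepPCR: Parallelizing sequential operations in neural networks. *NeurIPS*.
- Freund, Schapire (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.*
- Gonzalez, Warrington, Smith, Linderman (2024). Towards scalable and stable parallelization of nonlinear RNNs. *NeurIPS*.
- Gonzalez, Kozachkov, Zoltowski, Clarkson, Linderman (2025). Predictability enables parallelization of nonlinear state space models. arXiv:2508.16817.
- Hartman, Stampacchia (1966). On some non-linear elliptic differential-functional equations. *Acta Math.*
- Hess, Götz, Durstewitz (2026). Parallel-in-time training of recurrent neural networks for dynamical systems reconstruction. arXiv:2605.12683.
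- Jiang, Yoon (2026). Anchored extra-proximal methods. arXiv:2609.30212.
- Kung (1976). New algorithms and lower bounds for the parallel evaluation of certain rational expressions and recurrences. *J. ACM*.
- Li, Rao, Wang (2025). Congestion-approximators from the bottom up. *SODA*.
- Lim, Zhu, Selfridge, Kasim (2024). Parallelizing non-linear sequential models over the sequence length. *ICLR*.
- Miller, Hardt (2019). Stable recurrent models. *ICLR*.
- Minty (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*
- Nievergelt (1964). Parallel methods for integrating ordinary differential equations. *Commun. ACM*.
- Orvieto et al. (2023). Resurrecting recurrent neural networks for long sequences. *ICML*.
- Plotkin, Shmoys, Tardos (1995). Fast approximation algorithms for fractional packing and covering problems. *Math. Oper. Res.*
- Rakhlin, Sridharan (2013). Online learning with predictable sequences. *COLT*.
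- Revay, Wang, Manchester (2024). Recurrent equilibrium networks. *IEEE Trans. Autom. Control*.
- Schiller, Heinrich, Lopez, Müller (2026). Tuning the burn-in phase in training recurrent neural networks improves their performance. arXiv:2602.10911.
- Schiller, Müller (2026). Truncated backpropagation through time induces a two-sided gradient turnpike property. arXiv:2611.07415.
- Sherman (2013). Nearly maximum flows in nearly linear time. *FOCS*.
- Werbos (1990). Backpropagation through time: what it does and how to do it. *Proc. IEEE*.
- Williams, Peng (1990). An efficient gradient-based algorithm for on-line training of recurrent network trajectories. *Neural Comput.*
- Winston, Kolter (2020). Monotone operator equilibrium networks. *NeurIPS*.

## A Theoretical analysis

The proof of Theorem 1 has four steps.

1. We lift (1) to a monotone equation and define the error measure (Lemma 1).
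2. We describe the local sets of small dissipation (Lemmas 2–4).
3. We solve symmetric linear programs on a chain in small depth (Proposition 1).
4. We show that one such program yields a definite reduction of the error bound (Lemmas 5 and 6).

After dividing the states by $R$, we may assume $R=1$ and $\varrho,\epsilon\le1$. This leaves $C$ and $\Lambda$ unchanged.

### A.1 The lifted equation

Put $n=2d$. A *trajectory* is a sequence $h=(h_1,\dots,h_T)$, completed by the given $h_0$. A *direction* $v$ is completed by $v_0=0$. In both cases we write $h_{[t]}=(h_{t-1},h_t)\in\mathbb R^n$.

Let $q$ be the least integer with $4^q\ge8CT^2/\epsilon$, so that $q=O(\Lambda)$. For $z=(a,b)\in\mathbb R^n$, define

$$p(z)=\Big(\frac{z^\top z}{8}\Big)^qz,\qquad F_t(z)=\Big(\tfrac12Q_{t-1}a,\ \ Q_t\big(c_tb-f_t(a)\big)\Big)+p(z),$$

where $c_t=1/2$ for $t<T$ and $c_T=1$. The term $p$ is negligible on the true trajectory and keeps the iterates bounded. Define $G$ and the local dissipations $\psi_t$ by

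$$\langle G(h),v\rangle=\sum_t\langle F_t(h_{[t]}),v_{[t]}\rangle,\qquad\psi_t(z,z')=\langle F_t(z)-F_t(z'),z-z'\rangle .$$

Without $p$, the $t$-th component of $G(h)$ would be $Q_t(h_t-f_t(h_{t-1}))$.

**Lemma 1.** *Each $F_t$ is monotone, that is, $\psi_t\ge0$. The map $G$ has a zero $\bar h$ with $\max_t\|\bar h_t-h_t^*\|\le\epsilon/2$. The function*

$$E(h)=\langle G(h),h-\bar h\rangle=\sum_t\psi_t(h_{[t]},\bar h_{[t]})$$

*satisfies $E(0)\le3CT$ and $\max_t\|h_t-\bar h_t\|^2\le2TE(h)$. Finally, for $r\ge3$,*

$$\|z\|\le r\ \text{ and }\ \psi_t(z,z')\le3CT\quad\Longrightarrow\quad\|z'\|\le2r. \tag{3}$$

*Proof.* The map $p$ is the gradient of a convex function, so it is monotone. Let $\Delta a,\Delta b,\Delta f$ denote the differences of $a,b,f_t(a)$ between two points. By Assumption 1, the remaining part of $\psi_t$ is at least

$$\tfrac12\|\Delta a\|_{Q_{t-1}}^2+\tfrac12\|\Delta b\|_{Q_t}^2-\Delta b^\top Q_t\Delta f\ \ge\ \tfrac12\|\Delta b-\Delta f\|_{Q_t}^2 .$$

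Thus $\psi_t\ge0$ and $\|\Delta b\|_{Q_t}\le\|\Delta a\|_{Q_{t-1}}+\sqrt{2\psi_t}$. Summing along two trajectories and using the Cauchy–Schwarz inequality gives

$$\max_t\|h_t-h_t'\|^2\le2T\langle G(h)-G(h'),h-h'\rangle. \tag{4}$$

Hence $G$ is continuous and strongly monotone. Every such map has a zero (Minty, 1962), which we call $\bar h$.

Only $p$ contributes to $G(h^*)$, and $\|p(h^*_{[t]})\|\le\sqrt2\cdot4^{-q}$. For $D=\max_t\|\bar h_t-h^*_t\|$, inequality (4) gives $D^2\le4T^24^{-q}D$. So $D\le\epsilon/2$.

At the trajectory $h=0$, the term $p$ does not contribute to $G$. There $\|f_t(h_{t-1})\|_{Q_t}\le2\sqrt C$, by comparison with $h^*$. Also $\|\bar h_t\|_{Q_t}\le\frac32\sqrt C$. Hence $E(0)\le3CT$.

If $\|z\|\le r$ and $\|z'\|>2r$, then

$$\psi_t(z,z')\ge\big(\|p(z')\|-\|p(z)\|\big)\big(\|z'\|-\|z\|\big)\ge\tfrac32\|p(z')\|\ge9\cdot4^q>3CT.$$

This proves (3). ∎

### A.2 The local symmetry property

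Fix $t$ and a point $a\in\mathbb R^n$ with $\|a\|\le6$. Write $F=F_t$ and

$$\psi(u)=\psi_t(a,a+u),\qquad S(w)=\{u:\psi(u)\le w\}.$$

By monotonicity, $s\mapsto\langle F(a+su)-F(a),u\rangle$ is nondecreasing. Therefore

$$sS(w)\subseteq S(sw)\qquad(0\le s\le1). \tag{5}$$

In the rest of this subsection, $\epsilon^2/(16T^2)\le w\le3CT$. In particular, $w\ge16^{-q}$. By (3), every $u\in S(w)$ satisfies $\|a+u\|\le12$ and $\|u\|\le18$.

Analyticity is used only through the following classical estimate.

**Lemma 2 (Continuation).** *Let $0<r\le1\le\chi$. Suppose that $\varphi$ is holomorphic with $|\varphi|\le2^\chi\beta$ on the complex $r$-neighborhood of $[0,1]$, and that $|\varphi|\le\beta$ on $[0,1]$. Then $|\varphi|\le2\beta$ within distance $\delta=(r/\chi)^2/4$ of $[0,1]$.*

*Proof.* The substitution $s=(1+\cos\omega)/2$ maps the strip $|\operatorname{Im}\omega|\le r$ into the neighborhood, and it maps the real line onto $[0,1]$. Hadamard's three-lines theorem gives the bound $2\beta$ for $|\operatorname{Im}\omega|\le r/\chi$. The image of this thinner strip is the ellipse $|s|+|s-1|\le\cosh(r/\chi)$. It contains all points within distance $\delta$ of $[0,1]$, because $1+2\delta\le\cosh(r/\chi)$. ∎

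Take $r=\varrho/20$. For $u,v\in S(w)$, consider the function $s\mapsto v^\top(F(a+su)-F(a))$ on the $r$-neighborhood of $[0,1]$. There $a+su$ has norm at most $13$ and imaginary part of norm less than $\varrho$. The function is thus holomorphic, and it is bounded by $2^{O(q)}$ because $C\le4^q$.

Fix $\chi=O(q)$ so that all these functions are bounded by $2^\chi16^{-q}\le2^\chi w$. Let $\delta$ be as in Lemma 2 and put $\kappa=26/\delta^3=\Lambda^{O(1)}$. Let $\Sigma\succeq0$ be the symmetric part of $DF(a)$, and define

$$\mathcal N(u)=F(a+u)-F(a)-DF(a)u,\qquad\mu(u)=\mathcal N(u)+\Sigma u .$$

Then $\langle\mu(u),u\rangle=\psi(u)$.

**Lemma 3 (Symmetry).** *For $u,v\in S(w)$ and $0\le s\le1$,*

$$\langle DF(a)u,u\rangle\le\kappa w,\qquad|\langle\mathcal N(su),v\rangle|\le\kappa s^2w,\qquad|\langle\mu(u),v\rangle|\le\kappa w. \tag{6}$$

*Moreover,*

$$\operatorname{conv}\big(S(w)\cup-S(w)\big)\subseteq2\kappa\,S(w). \tag{7}$$

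*Proof.* The function $\varphi(s)=\langle F(a+su)-F(a),u\rangle$ takes values in $[0,w]$ on $[0,1]$. By Lemma 2, $|\varphi|\le2w$ within distance $\delta$ of that interval. Consequently,

$$\psi(su)=s\varphi(s)\le2|s|w\qquad(-\delta\le s\le1).$$

Cauchy's estimate gives $u^\top\Sigma u=\varphi'(0)\le2w/\delta$, which proves the first bound in (6). The same statements hold for $v$. Since $\Sigma\succeq0$, also $|v^\top\Sigma u|\le2w/\delta$.

Now put

$$\alpha(s)=\langle F(a+su)-F(a),v\rangle,\qquad\beta(s')=\langle F(a+s'v)-F(a),u\rangle .$$

For $s,s'\in[-\delta,1]$, monotonicity between $a+su$ and $a+s'v$ gives

$$s'\alpha(s)+s\beta(s')\le\psi(su)+\psi(s'v)\le2w(|s|+|s'|). \tag{8}$$

Add the cases $s'=\delta$ and $s'=-\delta$, and then set $s=\pm\delta$. This gives $|\beta(\delta)+\beta(-\delta)|\le8w$. Using the two cases separately, we obtain

$$-12w\le\delta\alpha(s)+s\beta(\delta)\le4w\qquad(0\le s\le1).$$

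On the $r$-neighborhood of $[0,1]$, the middle expression is bounded by $3\cdot2^\chi w$. By Lemma 2, it is bounded by $24w$ within distance $\delta$ of $[0,1]$. Cauchy's estimate now gives $|\alpha''|\le48w/\delta^3$ on $[0,1]$. Hence

$$|\langle\mathcal N(su),v\rangle|=|\alpha(s)-s\alpha'(0)|\le24s^2w/\delta^3 .$$

Together with the bound on $v^\top\Sigma u$, this proves (6).

For (7), suppose that $2\kappa x$ lies in the convex hull and that $\psi(x)>w$. Choose $s\in(0,1)$ with $\psi(sx)=w$. The last bound in (6) is linear in $v$, so it extends to the hull. Thus $w=\langle\mu(sx),sx\rangle\le w/2$, a contradiction. ∎

**Lemma 4 (Rounding).** *In $\Lambda^{O(1)}$ operations, one can compute an invertible matrix $B$ with*

$$S(w)\subseteq B[-1,1]^n\subseteq8n\kappa^2S(w).$$

*Proof.* Start with $B=18I$. We maintain that every row of $B^{-1}$, viewed as a linear functional, is bounded by $1$ in absolute value on $S(w)$. This is the first inclusion.

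Let $b_j$ be the columns of $B$. If $b_j/(4\kappa)\in S(w)$ for every $j$, then (7) gives the second inclusion, and we stop.

Otherwise, pick an index $j$ for which this fails. Find $s\le1/(4\kappa)$ with $w/2\le\psi(sb_j)\le w$. Bisection does this in $O(q)$ steps, since only $\|sb_j\|\le19$ needs to be searched and $\psi$ is $2^{O(q)}$-Lipschitz there. By (6), the functional $c=\mu(sb_j)/(\kappa w)$ is bounded by $1$ on $S(w)$. It also satisfies

$$\langle c,b_j\rangle=\frac{\psi(sb_j)}{s\kappa w}\ge2 .$$

Replace row $j$ of $B^{-1}$ by $c$. This at least doubles $|\det B^{-1}|$.

The set $S(w)$ contains a ball of radius $2^{-O(q)}$ about the origin. All rows therefore have norm at most $2^{O(q)}$, and the procedure stops after $O(nq)$ replacements. ∎

### A.3 Symmetric linear programs on a chain

This subsection is independent of the network. Here "polynomial" means $(k+\log(2T)+1)^{O(1)}$.

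A *chain program* consists of subspaces $U_t\subseteq\mathbb R^k\times\mathbb R^k$ and weights $c_{t,j}\ge0$. A *path* on an integer interval $I=[t_0,t_1]$ is a sequence $(z_t)_{t\in I}$ with $(z_{t-1},z_t)\in U_t$ for $t_0<t\le t_1$. Put $|I|=t_1-t_0$ and

$$\operatorname{size}(z)=\max_{t\in I}\|z_t\|_\infty,\qquad\operatorname{cost}(z)=\sum_{t_0<t\le t_1}\sum_jc_{t,j}|z_{t,j}| .$$

Let $Z(I,w)$ be the set of paths on $I$ of size at most $1$ and cost at most $w$.

**Proposition 1.** *Let $\ell$ be a linear function of the endpoints $(z_0,z_T)$. One can find $z\in Z([0,T],1)$ such that $\ell(z)$ is at least one quarter of the maximum over this set. The depth is polynomial, and the work is $T$ times a polynomial. These bounds do not depend on the numerical data.*

*Proof.* By repeating the last variable at zero cost, assume $T=2^L$ with $L\ge1$. A *level* of a dyadic interval $I$ is a power of two in $[\,|I|/T,1]$.

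A *spanner* $Y(I,w)$ is a set of at most $2k$ paths in $Z(I,w)$ with the following property. Every path in $Z(I,w)$ has the same endpoints as some linear combination of $Y(I,w)$ with coefficients in $[-8,8]$.

For intervals of increasing length, we construct a $1/4$-approximate maximizer of endpoint functions over $Z(I,w)$, and from it a spanner. Spanners of shorter intervals only supply search directions. Feasibility is always tested against the original size and cost, so approximation factors do not multiply from one length to the next.

**Step 1: a dictionary.** Fix $I$ with $|I|\ge2$ and a level $w$. Suppose that spanners are available for all proper dyadic subintervals.

Let $J\subsetneq I$ be dyadic, with halves $J_1,J_2$. Choose levels $w_0,w_1,w_2$ of $J,J_1,J_2$ with $w_1,w_2\le w_0\le w$. A vector of at most $6k$ coefficients defines linear combinations $z^0,z^1,z^2$ of the three spanners. Impose the following linear conditions: $z^1$ and $z^2$ agree at the midpoint, and their concatenation $z^1\oplus z^2$ has the endpoints of $z^0$. Then $z^1\oplus z^2-z^0$ vanishes at the ends of $J$, so it extends by zero to a path on $I$.

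Take an orthonormal basis of the coefficient vectors that satisfy these conditions. The corresponding paths, multiplied by $\pm20k$, are called *atoms*. Each receives the weight $w_0$. For $J=I$, do the same with $w_0=w$, but omit $z^0$ and the endpoint condition.

Each $J$ has at most $12k(L+1)^3$ atoms. An atom $a$ of weight $w_a$ satisfies

$$\operatorname{size}(a)\le50k^2,\qquad\operatorname{cost}(a)\le50k^2w_a, \tag{9}$$

because its coefficient vector has $\ell_1$ norm at most $20k\sqrt{6k}$. Define

$$\mathcal D=\Big\{\xi:\ 0\le\xi_a\le1,\ \sum_aw_a\xi_a\le24kLw\Big\},\qquad z(\xi)=\sum_a\xi_aa .$$

We claim that every $z\in Z(I,w)$ equals $z(\xi)$ for some $\xi\in\mathcal D$.

For $J\subsetneq I$, let $w_J$ be the least level of $J$ that is at least the cost of $z|_J$, and put $w_I=w$. These numbers are monotone under inclusion. Over the intervals of any one length, they sum to at most $2(w+|I|/T)\le4w$.

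Let $z^J$ be a combination of $Y(J,w_J)$ with coefficients in $[-8,8]$ and with the endpoints of $z|_J$. If $|J|=1$, then $z^J=z|_J$. Hence

$$z=z^{I_1}\oplus z^{I_2}+\sum_{J\subsetneq I,\ |J|\ge2}\big(z^{J_1}\oplus z^{J_2}-z^J\big).$$

The coefficient vector of each summand has Euclidean norm at most $8\sqrt{6k}\le20k$. Each summand is therefore a combination of at most $6k$ atoms of weight $w_J$, with coefficients in $[0,1]$. The total weight is at most $6k\cdot4w\cdot L$. This proves the claim.

If $|I|=1$, the paths form a subspace of $\mathbb R^{2k}$. Take a basis that is orthonormal for the quadratic form $\sum_j(1+c_j^2/w^2)z_j^2$, where $c_j=0$ on the left endpoint. Multiply it by $\pm20k$ and give each resulting atom the weight $w$. The form is at most $2k+1$ on $Z(I,w)$, so (9) and the claim hold in this case too.

**Step 2: approximate maximization.** Let $\ell$ be a linear function of the endpoints, with maximum $\mathrm{opt}$ on $Z(I,w)$. Only the atoms of $I$ itself have nonzero endpoints. For $v_0=\max_a\ell(a)$, Step 1 gives

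$$v_0/(50k^2)\le\mathrm{opt}\le6kv_0 .$$

If $v_0=0$, return the zero path. Otherwise, run the procedure below for $O(\log(2k))$ geometrically spaced guesses $v$, and keep the best feasible output. One guess lies in $[\frac34\mathrm{opt},\mathrm{opt}]$, and we analyze that one.

Consider the convex functions

$$\pm z(\xi)_{t,j}-1,\qquad1-\ell(z(\xi))/v,\qquad\operatorname{cost}(z(\xi))/w-1. \tag{10}$$

By Step 1, they are all nonpositive at some common point of $\mathcal D$. They are also bounded in absolute value on $\mathcal D$ by a polynomial $A$. For the first family, this holds because only the atoms of at most $L$ intervals can be nonzero at a given time. For the other two, it follows from (9) and the definition of $\mathcal D$.

We use multiplicative weights, as in Plotkin et al. (1995). For $K$ experts with payoffs in $[-A,A]$, exponential weights have average regret at most $1/4$ after $O(A^2\log K)$ rounds (Freund & Schapire, 1997). Take the functions (10) as experts. In each round, choose $\xi\in\mathcal D$ at which their current weighted average is at most $1/4$, and use their values at $\xi$ as payoffs.

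By convexity, every function in (10) is at most $1/2$ at the mean $\bar\xi$ of the chosen points. Then $\frac23z(\bar\xi)$ belongs to $Z(I,w)$ and has value at least $v/3\ge\mathrm{opt}/4$.

It remains to implement one round. In the variables $x_a=w_a\xi_a/(24kLw)$, the domain is

$$\Big\{x:\ 0\le x_a\le\bar x_a,\ \sum_ax_a\le1\Big\},\qquad\bar x_a=w_a/(24kLw).$$

Up to a constant, the weighted average has the form $\langle b,x\rangle+\phi(x)$, where $\phi$ is the cost term. Its minimum, including the constant, is nonpositive. By (9), the subgradients of $\phi$ have $\ell_\infty$ norm at most $A'=1200k^3L$. The vector $b$ may be large, but it is known in advance.

The entropy $\Omega(x)=\sum_ax_a\log x_a$ is $1$-strongly convex in $\ell_1$ on this domain. Its range has length $\Delta=O(\log(kT))$. Define

$$x^s=\arg\min_x\Big\{\Big\langle sb+\sum_{s'<s}\phi'(x^{s'}),\,x\Big\rangle+\Omega(x)/\gamma\Big\}.$$

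This is optimistic follow-the-regularized-leader with hint $b$ (Rakhlin & Sridharan, 2013). Its regret after $s$ steps is $O(\Delta/\gamma+\gamma sA'^2)$, independently of $b$. With $\gamma=\sqrt{\Delta/s}/A'$, the mean of $s=O(A'^2\Delta)$ iterates minimizes the weighted average to within $1/4$.

Each minimizer has the form $x_a=\min\{\bar x_a,\rho e_a\}$. Here the $e_a$ are explicit exponentials, and $\rho\le1$ is the largest number for which $\sum_ax_a\le1$. Sorting the ratios $\bar x_a/e_a$ and taking prefix sums determines $\rho$. Multiplication by the matrix of atoms or its transpose has polynomial depth, and its work is $|I|$ times a polynomial. The whole of Step 2 obeys the same bounds.

**Step 3: the next spanner.** We use the determinant argument of Awerbuch & Kleinberg (2008). The endpoints of $Z(I,w)$ span the space of endpoints of all paths on $I$. This space has dimension $k'\le2k$ and is obtained by linear algebra from the corresponding spaces of the two halves. Identify it with $\mathbb R^{k'}$.

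Start with the identity matrix. Replace its columns one at a time by endpoint vectors that approximately maximize the absolute determinant, using Step 2. Let $\ell_j$ be the functional used for column $j$, normalized to equal $1$ on the chosen vector. It vanishes on the earlier columns and is bounded by $4$ on $Z(I,w)$. The resulting determinant is therefore within a factor $(4k')^{k'}$ of the largest possible one.

Next, replace a column whenever Step 2 finds a vector that more than doubles the absolute determinant. This happens $O(k\log(2k))$ times. At the end, no replacement can increase it by a factor greater than $8$. By Cramer's rule, the paths belonging to the columns form a spanner.

All intervals of the same length, and all their levels, are processed in parallel. There are $L+1$ lengths. A final application of Step 2 to $([0,T],1)$ proves the proposition. ∎

### A.4 Accuracy of the hidden states

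Suppose that the current trajectory satisfies

$$E(h)\le\Phi,\qquad\epsilon^2/(8T)<\Phi\le3CT .$$

Since $\|\bar h_{[t]}\|\le3$, implication (3) gives $\|h_{[t]}\|\le6$. Appendix A.2 thus applies with $a=h_{[t]}$. Denote its sets by $S_t(w)$.

Let $L=\lceil\log_2T\rceil$ and $w_i=2^{-i}\Phi$ for $0\le i\le L$. These levels lie in the range required in Appendix A.2. Let $B_{t,i}$ be the matrix that Lemma 4 provides for $S_t(w_i)$.

Let $\mathcal K$ be the set of directions $u$ that can be written as

$$u_{[t]}=\sum_iB_{t,i}\xi_{t,i},\qquad\|\xi_{t,i}\|_\infty\le1,\qquad\sum_{t,i}2^{-i}\|\xi_{t,i}\|_1\le3n. \tag{11}$$

It is convex, compact and symmetric. Put

$$\|y\|_*=\max_{u\in\mathcal K}\langle y,u\rangle,\qquad J=DG(h),\qquad\Gamma=16n\kappa^3(L+1),\qquad H=8n\kappa\Gamma^3 .$$

**Lemma 5.** *We have $h-\bar h\in\mathcal K$. For $u,v\in\mathcal K$ and $0\le\eta\le1/\Gamma$,*

$$0\le\langle Ju,u\rangle\le H\Phi,\qquad|\langle G(h+\eta u)-G(h)-\eta Ju,\,v\rangle|\le H\eta^2\Phi .$$

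*Proof.* For each $t$, choose the smallest level $w_{i(t)}$ that is at least $\psi_t(h_{[t]},\bar h_{[t]})$. Then $\sum_tw_{i(t)}\le2E(h)+Tw_L\le3\Phi$. By Lemma 4, $(\bar h-h)_{[t]}\in B_{t,i(t)}[-1,1]^n$. This gives a representation (11) of $\bar h-h$, and $\mathcal K$ is symmetric.

Given $u$ as in (11), put

$$w_t'=\max\big\{w_L,\ \max_iw_i\|\xi_{t,i}\|_\infty\big\}\in[w_L,\Phi].$$

Then $\sum_tw_t'\le4n\Phi$. Lemma 4 and (5) give $B_{t,i}\xi_{t,i}\in8n\kappa^2S_t(w_t')$. By (7), it follows that $u_{[t]}/\Gamma\in S_t(w_t')$.

Do the same for $v$, and take the larger of the two levels at each time. These levels sum to at most $8n\Phi$. Apply (6) to $u_{[t]}/\Gamma$ and $v_{[t]}/\Gamma$ with $s=\eta\Gamma$, and sum over $t$. This gives both upper bounds. The lower bound follows from monotonicity of $G$. ∎

Let $\nu=1/24$. The search direction is obtained from the program

$$\max_{u,\sigma}\ \ \sigma\Phi-\langle G(h),u\rangle\quad\text{subject to}\quad u\in\mathcal K,\quad|\sigma|\le\nu,\quad\|Ju+\sigma G(h)\|_*\le\nu^2\Phi. \tag{12}$$

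**Lemma 6.** *A feasible point of (12) with value at least $2\nu^2\Phi$ can be computed in depth $\Lambda^{O(1)}$ and work $T\Lambda^{O(1)}$.*

*Proof.* We first show that the optimal value is at least $\nu\Phi$. For a continuous map $V$ on a compact convex set, there is a point $u$ of the set with $\langle V(u),v-u\rangle\ge0$ for all $v$ in the set (Hartman & Stampacchia, 1966). Apply this to $V(u)=Ju+\nu G(h)$ on $\mathcal K$, and put $\gamma=-\langle G(h),u\rangle$. Symmetry of $\mathcal K$ and $\langle Ju,u\rangle\ge0$ give

$$\|Ju+\nu G(h)\|_*\le-\langle Ju+\nu G(h),u\rangle\le\nu\gamma .$$

In particular, $\gamma\ge0$. If $\gamma\le\nu\Phi$, then $(u,\nu)$ is feasible and has value at least $\nu\Phi$. Otherwise, the same holds after multiplying $(u,\nu)$ by $\nu\Phi/\gamma$.

We now reduce (12) to a chain program. By linear programming duality, $\|r\|_*$ is the minimum of

$$\|\omega'\|_1+3n\max_{t,i}2^i\|\omega''_{t,i}\|_\infty$$

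over vectors $y_t,\omega'_{t,i},\omega''_{t,i}\in\mathbb R^n$ such that

$$\sum_t\langle y_t,v_{[t]}\rangle=\langle r,v\rangle\ \text{ for all directions }v,\qquad B_{t,i}^\top y_t=\omega'_{t,i}+\omega''_{t,i}. \tag{13}$$

Keep the objective of (12). Impose the equations in (11), the equations (13) with $r=Ju+\sigma G(h)$, the bounds

$$|\sigma|\le\nu,\qquad\|\xi_{t,i}\|_\infty\le1,\qquad3n2^i\|\omega''_{t,i}\|_\infty\le\nu^2\Phi,$$

and the single cost constraint

$$\frac1{6n}\sum_{t,i}2^{-i}\|\xi_{t,i}\|_1+\frac{\|\omega'\|_1}{2\nu^2\Phi}\le1 .$$

Every feasible point of (12) extends to a feasible point of this program. Conversely, dividing a feasible point of this program by $3$ gives a feasible point of (12).

Collect the following variables in a vector $z_t$, and set $z_0=0$:

- $u_{[t]}$, $y_t$ and a copy of $\sigma$;
- $\xi_{t,i},\omega'_{t,i},\omega''_{t,i}$ for all $i$;
- the partial sum $\sum_{s\le t}\langle F_s(h_{[s]}),u_{[s]}\rangle$.

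The dimension is $k=O(d(L+1))$, and the objective depends only on $z_T$. Put

$$\pi_t=DF_t(h_{[t]})u_{[t]}+\sigma F_t(h_{[t]})-y_t,\qquad\pi_{T+1}=0 .$$

The first condition in (13) says that the second half of $\pi_t$ and the first half of $\pi_{t+1}$ sum to zero for $t=1,\dots,T$. So every equation is homogeneous and involves at most two neighboring times.

The variables without an explicit bound are bounded on the feasible set. For $\omega'$, this follows from the cost constraint. For $u$, $y$ and the partial sums, it follows from the equations and the triangle inequality. Add these redundant bounds and rescale each coordinate to $[-1,1]$. The result is a chain program.

Proposition 1, followed by division by $3$, gives a feasible point of (12) with value at least $\nu\Phi/12=2\nu^2\Phi$. ∎

**Proof of Theorem 1.** Set $\eta=\nu^2/(6H)$, which is at most $1/\Gamma$. We show that Algorithm 1 maintains $E(h)\le\Phi$. This holds initially by Lemma 1.

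Let $(u,\sigma)$ be given by Lemma 6. Put $e=h-\bar h$ and $\mathcal R=G(h+\eta u)-G(h)-\eta Ju$. Expanding the definition of $E$ gives

$$
\begin{aligned}
E(h+\eta u)={}&(1-\eta\sigma)E(h)+\eta\langle G(h),u\rangle+\eta\langle Ju+\sigma G(h),e\rangle\\
&+\eta^2\langle Ju,u\rangle+\langle\mathcal R,e\rangle+\eta\langle\mathcal R,u\rangle .
\end{aligned}
$$

Since $1-\eta\sigma\ge0$, the first two terms sum to at most

$$\Phi-\eta\big(\sigma\Phi-\langle G(h),u\rangle\big)\le\Phi-2\eta\nu^2\Phi .$$

The third term is at most $\eta\nu^2\Phi$, because $e\in\mathcal K$. By Lemma 5, the last three terms sum to at most $3H\eta^2\Phi=\eta\nu^2\Phi/2$. Therefore

$$E(h+\eta u)\le(1-\eta\nu^2/2)\Phi,$$

and the invariant is preserved.

The loop ends after $O(H\log(2CT/\epsilon))=\Lambda^{O(1)}$ iterations. By Lemmas 4 and 6, each iteration has depth $\Lambda^{O(1)}$ and work $T\Lambda^{O(1)}$. At termination, $E(h)\le\epsilon^2/(8T)$. Lemma 1 then gives

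$$\|h_t-h^*_t\|\le\|h_t-\bar h_t\|+\|\bar h_t-h_t^*\|\le\epsilon$$

for every $t$. ∎

### A.5 Accuracy and regret over the full training data

**Proof of Theorem 2.** We return to the original scaling. Put $A_t=D_hf_t(h^*_{t-1})$. The exact gradient is

$$\nabla P=\frac1T\sum_t\big(\nabla_\theta l_t+(D_\theta f_t)^\top a_t\big),\qquad a_T=\nabla_hl_T,\qquad a_t=\nabla_hl_t+A_{t+1}^\top a_{t+1}. \tag{14}$$

Apply Theorem 1 with accuracy $\epsilon'=\epsilon/(4CT^2M^3)$. Define $\hat P$, $\hat a_t$ and $\hat g$ by evaluating (2) and (14) at the computed states. The recursion for $\hat a_t$ is affine, so a prefix computation solves it with $O(T)$ matrix products in $O(\log T)$ stages. This gives the stated depth and work.

Assumption 1 implies $D_hf_t^\top Q_tD_hf_t\preceq Q_{t-1}$ at every point. Every product of consecutive Jacobians thus has norm at most $\sqrt C$, wherever they are evaluated. In particular, $\|a_t\|\le\sqrt C\,TM$.

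The difference $\hat a_t-a_t$ satisfies the backward recursion with the computed Jacobians. Its forcing terms have norm at most $M\epsilon'+M\epsilon'\sqrt C\,TM$. Hence $\|\hat a_t-a_t\|\le2CT^2M^2\epsilon'$, and

$$\|\hat g-\nabla P\|\le M\epsilon'+\sqrt C\,TM^2\epsilon'+2CT^2M^3\epsilon'\le\epsilon .$$

Also $|\hat P-P|\le M\epsilon'\le\epsilon$. These bounds hold for every $\theta\in\Theta$, which proves the first statement. For the second,

$$P(\hat\theta)\le\hat P(\hat\theta)+\epsilon\le\inf_\Theta\hat P+\epsilon_0+\epsilon\le\inf_\Theta P+\epsilon_0+2\epsilon .$$

∎
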